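\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\zs}{\zeta_*}
\newcommand{\sk}{\sqrt{\kappa}}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\textbf{The Min-Max Rate of Strongly Convex\\ Heterogeneous Distributed Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed stochastic optimization with $R$ rounds of communication, where every machine has its own $H$-smooth, $\lambda$-strongly convex objective and the heterogeneity $\zs$ is measured only at the optimum. Woodworth, Patel and Srebro (2020) proved an algorithm-independent lower bound for this problem, and left open whether Accelerated Minibatch SGD can be beaten at moderate heterogeneity. We (i) give a method that beats it, with heterogeneity term $H\zs^2/(\lambda^2R^4)$, (ii) prove a matching lower bound for all randomized first-order algorithms, which determines the min-max error for bounded-variance oracles up to universal constants in the prefactors and exponents, and (iii) deduce that the heterogeneity level at which Accelerated Minibatch SGD becomes optimal is $\zs^2\asymp H\Delta$, where $\Delta$ is the initial suboptimality.
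\end{abstract}

\section{Introduction}

In federated and other distributed learning problems, $M$ machines hold data from different distributions and must agree on one model. Communication is expensive, so each machine computes $K$ stochastic gradients in each of $R$ rounds. The safe way to use these gradients is to average them all at a common point, as Accelerated Minibatch SGD does. Its guarantee does not depend on how different the machines are. For the same reason, it gains nothing when they are similar.

Can another algorithm profit from similarity, and by how much? Woodworth, Patel and Srebro \cite{wps} studied this question in terms of $\zs$, the size of the local gradients at the optimum. Their algorithm-independent lower bound \cite[Theorem 4]{wps} has a convex half and a strongly convex half. Both show that Accelerated Minibatch SGD is optimal, or nearly so, when $\zs$ is large. They singled out moderate $\zs$ as the regime where new methods might be needed.

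The convex half has since been settled. Patel et al.\ \cite{patel24} showed that no zero-respecting algorithm improves on Accelerated Minibatch SGD, even when $\zs=0$. That answer cannot carry over to strongly convex local objectives, because then $\zs=0$ lets each machine find the optimum alone.

For the strongly convex half, to our knowledge, the question has remained open. Write $\kappa=H/\lambda$. When $R\le\sk$, the heterogeneity term in the lower bound of \cite{wps} is $\lambda\zs^2/H^2$, while the corresponding term for Local SGD is $H\zs^2/(\lambda^2R^2)$. Hou et al.\ \cite{fedchain} improved on Accelerated Minibatch SGD by running a local method first, but they bound the heterogeneity at every point, and their upper and lower bounds differ by a power of $\kappa$. Methods with control variates \cite{scaffold,proxskip} converge linearly, with guarantees that need at least $\sk$ rounds to take effect. Sharper analyses of Local SGD \cite{glasgow,patel25,patel26} concern that one algorithm. The min-max theorem of Woodworth et al.\ \cite{wbss} concerns identical machines.

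In this paper we determine the min-max error in the strongly convex case, as a function of all the parameters. For $R\le\sk$ the heterogeneity term is $H\zs^2/(\lambda^2R^4)$. This is a factor $\kappa^3/R^4$ above the lower bound of \cite{wps} and a factor $R^2$ below Local SGD. The rate has two further terms that are absent from \cite[Theorem 4]{wps} and that persist at $\zs=0$. They show that machines which merely share a minimizer can be worse off than identical machines by a factor $\kappa/R^2$.

\section{Setup}\label{sec:setup}

The goal is to minimize $F=\frac1M\sum_{m=1}^MF_m$ over $\R^d$. Each $F_m$ is \textbf{$H$-smooth} and \textbf{$\lambda$-strongly convex}. The minimizer $x^*$ of $F$ and the value $F^*=F(x^*)$ satisfy
\begin{equation}
F(0)-F^*\le\Delta,\qquad \frac1M\sum_{m=1}^M\nrm{\nabla F_m(x^*)}^2\le\zs^2 .
\end{equation}
Machine $m$ has a \textbf{bounded-variance oracle}, as in \cite{wbss}. On a query $x$ it draws a fresh sample $z$ and returns $g_m(x;z)$, where
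\begin{equation}
\E_z\, g_m(x;z)=\nabla F_m(x),\qquad \E_z\nrm{g_m(x;z)-\nabla F_m(x)}^2\le\sigma^2 .
\end{equation}
The setup of \cite{wps} also asks that $g_m(\cdot\,;z)$ be the gradient of an $H$-smooth loss. Our upper bound does not need this, and we state the lower bound both with and without it.

An \textbf{algorithm} has a shared random seed and runs for $R$ rounds. In each round, each machine makes at most $K$ queries in sequence. A query may be any measurable function of the seed, the machine's own earlier answers, and all answers from earlier rounds. The output $\hat x$ may be any measurable function of the seed and all answers. We make no span or zero-respecting assumption. The \textbf{min-max error} is
\[
\varepsilon^*=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems on }\R^d}\ \E F(\hat x)-F^* .
\]
We will show that it is described by the following rate, in which $\alpha>0$ is a numerical constant:
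\begin{equation}\label{eq:rate}
\begin{split}
\cE(\alpha)={}&\min\left\{\Delta e^{-\alpha R/\sk},\ \ \frac{\kappa\Delta}{R^2}e^{-\alpha KR/\sk}+\left(\frac{H\zs^2}{\lambda^2R^4}+\frac{H\sigma^2}{\lambda^2KR^3}\right)e^{-\alpha R/\sk}\right\}\\
&+\min\left\{\Delta,\ \frac{\sigma^2}{\lambda MKR}\right\}.
\end{split}
\end{equation}
Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

\section{Accelerated local steps for heterogeneous data}\label{sec:upper}

Our method has two phases. The first uses local steps to get close to $x^*$ in distance. The second uses minibatch steps to turn a small distance into a small suboptimality.

Both phases call one procedure, $\mathsf{Acc}(x_0,S,p)$, which makes $2S$ steps. Put $A_0=0$, $A_t=A_{t-1}+a_t$ and $\mu_t=1+\lambda A_t$. Here $a_t$ is the positive root of the quadratic equation
\begin{equation}\label{eq:weights}
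2Ha_t^2=\mu_tA_{\min\{t,S\}},\qquad\text{and we set}\qquad\theta=\frac{A_S}{2H}.
\end{equation}
Machine $m$ starts from $x_0^m=v_0^m=x_0$ and $h_0^m=0$. At step $t$ it computes
\begin{equation}\label{eq:local}
\begin{aligned}
y_t^m&=\frac{\mu_tA_{t-1}x_{t-1}^m+\mu_{t-1}a_tv_{t-1}^m}{\mu_tA_{t-1}+\mu_{t-1}a_t},\\
\tilde v_t^m&=\frac{\mu_{t-1}v_{t-1}^m+\lambda a_ty_t^m-a_t\big(g_m(y_t^m;z_t^m)-h_{t-1}^m\big)}{\mu_t},\qquad
x_t^m=\frac{A_{t-1}x_{t-1}^m+a_t\tilde v_t^m}{A_t}.
\end{aligned}
\end{equation}
A shared coin then lands heads with probability $p$, and
\begin{equation}\label{eq:sync}
v_t^m=\begin{cases}\frac1M\sum_{m'}\tilde v_t^{m'}&\text{on heads},\\ \tilde v_t^m&\text{on tails},\end{cases}
\qquad h_t^m=h_{t-1}^m+\frac{pa_t}{\theta}\,(v_t^m-\tilde v_t^m).
\end{equation}
The step \eqref{eq:local} is the AC-SA step of Ghadimi and Lan \cite{gl12}. The step \eqref{eq:sync} is the random synchronization of ProxSkip \cite{proxskip}, applied here only to the auxiliary sequence $v$. The iterates $x_t^m$ are never averaged.

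For $R\ge8$ let $r=\lfloor R/8\rfloor$. The \textbf{two-phase method} is as follows.
\begin{enumerate}
\item Run $\mathsf{Acc}(0,Kr,1/K)$, with the coins drawn in advance and conditioned on showing fewer than $4r$ heads. Let $\bar v$ be the average of the final vectors $v^m$.
\item Run $\mathsf{Acc}(\bar v,r,1)$ on a single virtual machine with objective $F$, whose oracle averages $K$ answers from every real machine. Output its final iterate $x_{2r}$.
\end{enumerate}
The method does not need to know $\zs$, $\sigma$ or $\Delta$.

\begin{theorem}\label{thm:upper}
For $R\ge8$, the two-phase method uses at most $R$ rounds and guarantees
\begin{equation}\label{eq:upper}
\E F(\hat x)-F^*\le\frac{1}{\sinh^2(r/\sqrt{8\kappa})}\left(\frac{2\Delta}{\cosh^2(Kr/\sqrt{8\kappa})}+\frac{4\zs^2}{\lambda r^2}+\frac{16\sigma^2}{\lambda Kr}\right)+\frac{8\sigma^2}{\lambda MKr}.
\end{equation}
Moreover, $\varepsilon^*\le C\,\cE(1/50)$ for all $M,K,R\ge1$.
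\end{theorem}

The proof is in Appendix \ref{app:upper}. The power $R^{-4}$ is the product of two accelerated rates. The first phase reduces the heterogeneity part of the squared distance to $\zs^2/(\lambda^2R^2)$, and the second multiplies squared distance by $H/R^2$.

Following a local method by a minibatch method is the idea of FedChain \cite{fedchain}. Rates of order $R^{-2}$ for primal-dual methods under strong convexity go back to \cite{cp}, and to \cite{llz} for methods with local steps. What our first phase adds is that one run attains this rate together with the accelerated rate in all $KR$ local steps and the noise level of $KR$ samples.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{ll}
\hline\hline
Method/Analysis & Worst-case error\\
\hline\hline
Accelerated Minibatch SGD \cite{gl13,wps} & $\Delta e^{-R/\sk}$\\
Local SGD \cite[Theorem 3]{wps} & $\frac{H^2\nrm{x^*}^2}{HKR+\lambda K^2R^2}+\frac{H\bar\zeta^2}{\lambda^2R^2}+\frac{H\sigma^2}{\lambda^2KR^2}$\\
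FedChain, large $K$ \cite{fedchain} & $\min\{\Delta,\frac{\bar\zeta^2}{\lambda}\}e^{-R/\sk}$\\
Lower bound \cite[Theorem 4]{wps} & $\min\{\frac{\Delta}{\sk},\frac{\lambda\zs^2}{H^2}\}e^{-R/\sk}$\\
\hline
Min-max error, Theorems \ref{thm:upper} and \ref{thm:lower} & $\min\big\{\Delta e^{-R/\sk},\ \frac{\kappa\Delta}{R^2}e^{-KR/\sk}+\big(\frac{H\zs^2}{\lambda^2R^4}+\frac{H\sigma^2}{\lambda^2KR^3}\big)e^{-R/\sk}\big\}$\\
\hline\hline
\end{tabular}
\caption{Strongly convex rates. We omit the common statistical term, constants in exponents, and logarithms in earlier bounds. The parameter $\bar\zeta$ bounds $\nrm{\nabla F_m(x)-\nabla F(x)}$ at every $x$, and it can be infinite when $\zs=0$.\label{tab:rates}}
\end{table}

\section{A matching lower bound}\label{sec:lower}

The second phase loses a factor $\kappa/R^2$ on everything the first phase achieved. Could a better method avoid this loss? It could not.

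\begin{theorem}\label{thm:lower}
For all $M\ge2$, $K,R\ge1$, $H\ge2\lambda$, $\Delta>0$ and $\sigma,\zs\ge0$,
\[
\varepsilon^*\ge c\,\cE(224).
\]
If every $g_m(\cdot\,;z)$ is required to be the gradient of an $H$-smooth, $\lambda$-strongly convex loss, the same bound holds with the term $H\sigma^2/(\lambda^2KR^3)$ divided by $\min\{M,R\}$.
\end{theorem}

Table \ref{tab:rates} compares this with \cite[Theorem 4]{wps}. The heterogeneity term is larger by $\kappa^3/R^4$, the term in $\Delta$ is larger by $\sk$, and the bound covers every randomized algorithm.

The two terms of the minimum that involve $K$ are new. With identical machines, a single machine reaches error $O(\Delta e^{-cKR/\sk}+\sigma^2/(\lambda KR))$ \cite{gl13}. Theorem \ref{thm:lower} says that when $R\le\sk$ and the machines only share a minimizer, both of these terms must be multiplied by $\kappa/R^2$, up to the trivial cap $\Delta$.

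The proof, in Appendix \ref{app:lower}, mirrors the algorithm. A chain of \emph{soft} links hides the last part of $x^*$, which gives a lower bound on distance. On top of it we place a second chain of \emph{stiff} links, split between two groups of machines. The stiff links vanish at both $0$ and $x^*$, so they change neither the initial suboptimality nor the heterogeneity. But they heavily penalize a point that has found the first part of $x^*$ and missed the last.

Several ingredients are borrowed. Splitting a chain between machines is due to \cite{as15} and is also used in \cite{wps,patel24}. Hiding it in random directions follows \cite{ws16}, and putting the noise at the end of the explored part follows \cite{wbss}. Our links are smoothed maxima, as in \cite{gn15}, and contain a variant of the wall function of \cite{wall}. We use the wall as a gate that opens only when a direction is known with constant correlation. In high dimension no machine passes such a gate by luck, so the bound loses no factor of $\log M$.

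\section{When Accelerated Minibatch SGD is optimal}\label{sec:cor}

The lower bound of \cite{wps} makes Accelerated Minibatch SGD optimal up to logarithms once $\zs^2\ge\sk\,H\Delta$. This is their Corollary 1, with the dependence on $\Delta$ written out. We can now lower this threshold by $\sk$, remove the logarithm, and show that the new threshold is sharp.

\begin{corollary}\label{cor}
Let $M\ge2$ and $H\ge2\lambda$.
\begin{enumerate}
\item[(a)] If $\zs^2+\sk\,\sigma^2/K\ge H\Delta$, then $\varepsilon^*\ge c\big(\Delta e^{-228R/\sk}+\min\{\Delta,\sigma^2/(\lambda MKR)\}\big)$ for every $R$. So the better of Accelerated Minibatch SGD and the output $0$ is optimal.
\item[(b)] For $R=\lceil\sk\rceil$ we have $\limsup_{K\to\infty}\varepsilon^*\le C\zs^2/H$, while Accelerated Minibatch SGD has worst-case error at least $c\Delta$ for every $K$.
\item[(c)] If $\sigma=0$ and $K$ is unrestricted, the number of rounds needed to reach error $\epsilon\le c\Delta$ is
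\[
\Theta\left(1+\sk\,\min\left\{\log\frac\Delta\epsilon,\ \log\left(1+\Big(\frac{\zs^2}{H\epsilon}\Big)^{1/4}\right)\right\}\right).
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:cor}. By part (c), any error well above $\zs^2/H$ can be reached in about $1+(H\zs^2/(\lambda^2\epsilon))^{1/4}$ rounds, which can be far fewer than $\sk$.

\section{Discussion}

The question of \cite{wps} has different answers in its two cases. For convex objectives a small $\zs$ does not help \cite{patel24}. For strongly convex objectives it helps as soon as $\zs^2\ll H\Delta$ and $K$ is large, and \eqref{eq:rate} says by how much.

Some questions remain. Our constants, including those in the exponents, are not optimized, and our lower bound has a larger exponent constant than that of \cite{wps}. Our hard instances are high-dimensional and, unlike theirs, not quadratic. Finally, if each sampled loss must itself be smooth, the term $H\sigma^2/(\lambda^2KR^3)$ is determined only up to a factor $\min\{M,R\}$. For that smaller class our bounds match when $K\zs^2\ge R\sigma^2$, or when $M$ or $R$ is bounded. We do not know whether smooth losses help in the remaining regime.

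\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first bound the growth of the weights, then analyze $\mathsf{Acc}$, and then combine the two phases.

\begin{lemma}\label{lem:weights}
The weights \eqref{eq:weights} satisfy $2Ha_t^2\le\mu_tA_t$ and $a_t^2\le\theta\mu_t$ for all $t$, and
\[
\lambda A_{2S}\ge\max\big\{\sinh^2(S/\sqrt{8\kappa}),\ \lambda^2\theta S^2/4\big\}.
\]
\end{lemma}
\begin{proof}
The first two claims hold because $A_t$ is increasing. Put $b_t=\sqrt{\lambda A_t}$, so that $b_t-b_{t-1}\ge\lambda a_t/(2b_t)$.

For $t\le S$, the right side equals $\sqrt{1+b_t^2}/\sqrt{8\kappa}$. Hence
\[
\arsinh b_t-\arsinh b_{t-1}\ge\frac{b_t-b_{t-1}}{\sqrt{1+b_t^2}}\ge\frac1{\sqrt{8\kappa}},
\]
which gives $b_S\ge\sinh(S/\sqrt{8\kappa})$.

For $t>S$ we have $a_t^2=\theta\mu_t\ge\theta b_t^2$, so $b_t-b_{t-1}\ge\lambda\sqrt\theta/2$. Summing gives $b_{2S}\ge\lambda\sqrt\theta S/2$.
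\end{proof}

We work in $(\R^d)^M$ with the inner product $\ip{x}{y}=\frac1M\sum_m\ip{x^m}{y^m}$, and identify a point of $\R^d$ with its $M$ copies. Let $h^*=(\nabla F_m(x^*))_m$ and
\[
\cL(x)=\frac1M\sum_{m=1}^M\big[F_m(x^m)-F_m(x^*)-\ip{\nabla F_m(x^*)}{x^m-x^*}\big].
\]
Then $\cL$ is nonnegative, $H$-smooth and $\lambda$-strongly convex, and $\cL(x^*)=0$. Let $Q$ be the orthogonal projection onto the vectors whose $M$ components sum to zero. We have $Qx^*=0$, $Qh^*=h^*$ and $Qh_t=h_t$.

\begin{lemma}\label{lem:acc}
With independent coins, $\mathsf{Acc}(x_0,S,p)$ satisfies
\begin{equation}\label{eq:dist}
\E\nrm{v_{2S}-x^*}^2\le\frac{\nrm{x_0-x^*}^2}{\cosh^2(S/\sqrt{8\kappa})}+\frac{4\zs^2}{\lambda^2p^2S^2}+\frac{16\sigma^2}{\lambda^2S}.
\end{equation}
On a single machine, \eqref{eq:dist} holds with $\zs=0$, and also
\begin{equation}\label{eq:value}
\E F(x_{2S})-F^*\le\frac{\lambda\nrm{x_0-x^*}^2}{2\sinh^2(S/\sqrt{8\kappa})}+\frac{8\sigma^2}{\lambda S}.
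\end{equation}
\end{lemma}
\begin{proof}
Fix $t$ and write $a,\mu,y,\tilde v,h$ for $a_t,\mu_t,y_t,\tilde v_t,h_{t-1}$. Let $e$ be the vector of oracle errors at this step, and let $w=(\mu_{t-1}v_{t-1}+\lambda ay)/\mu$. Since $\mu=\mu_{t-1}+\lambda a$, the updates \eqref{eq:local} give
\[
A_ty=A_{t-1}x_{t-1}+aw,\qquad x_t-y=\frac a{A_t}(\tilde v-w),\qquad a\nabla\cL(y)=\mu(w-\tilde v)+a(h-h^*)-ae .
\]

\paragraph{The local step.}
We use smoothness at $y$ and $Ha^2/(2A_t)\le\mu/4$, and then convexity and strong convexity:
\begin{align*}
A_t\cL(x_t)&\le A_{t-1}\big[\cL(y)+\ip{\nabla\cL(y)}{x_{t-1}-y}\big]+a\big[\cL(y)+\ip{\nabla\cL(y)}{\tilde v-y}\big]+\frac\mu4\nrm{\tilde v-w}^2\\
&\le A_{t-1}\cL(x_{t-1})-\frac{\lambda a}2\nrm{y-x^*}^2+a\ip{\nabla\cL(y)}{\tilde v-x^*}+\frac\mu4\nrm{\tilde v-w}^2 .
\end{align*}
Substitute the expression for $a\nabla\cL(y)$, and use
\begin{align*}
\mu\ip{w-\tilde v}{\tilde v-x^*}&=\frac\mu2\big(\nrm{w-x^*}^2-\nrm{\tilde v-x^*}^2-\nrm{\tilde v-w}^2\big),\\
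\mu\nrm{w-x^*}^2&\le\mu_{t-1}\nrm{v_{t-1}-x^*}^2+\lambda a\nrm{y-x^*}^2,\\
-a\ip{e}{\tilde v-x^*}&\le-a\ip{e}{w-x^*}+\frac{a^2}\mu\nrm e^2+\frac\mu4\nrm{\tilde v-w}^2 .
\end{align*}
The terms in $\nrm{\tilde v-w}^2$ and $\nrm{y-x^*}^2$ cancel. As $\ip{h-h^*}{\tilde v-x^*}=\ip{h-h^*}{Q\tilde v}$, we obtain
\begin{equation}\label{eq:step}
\begin{split}
A_t\cL(x_t)+\frac\mu2\nrm{\tilde v-x^*}^2\le{}&A_{t-1}\cL(x_{t-1})+\frac{\mu_{t-1}}2\nrm{v_{t-1}-x^*}^2\\
&+a\ip{h-h^*}{Q\tilde v}-a\ip{e}{w-x^*}+\theta\nrm e^2 .
\end{split}
\end{equation}

\paragraph{The coin.}
On heads, $\nrm{v_t-x^*}^2=\nrm{\tilde v-x^*}^2-\nrm{Q\tilde v}^2$ and $h_t=h-(pa/\theta)Q\tilde v$. On tails, $v_t=\tilde v$ and $h_t=h$. Averaging over the coin only,
\begin{equation}\label{eq:coin}
\begin{split}
\E\Big[\frac\mu2\nrm{v_t-x^*}^2+\frac\theta{2p^2}\nrm{h_t-h^*}^2\Big]={}&\frac\mu2\nrm{\tilde v-x^*}^2+\frac\theta{2p^2}\nrm{h-h^*}^2\\
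&-a\ip{h-h^*}{Q\tilde v}-\frac p2\Big(\mu-\frac{a^2}\theta\Big)\nrm{Q\tilde v}^2 .
\end{split}
\end{equation}
The last term is nonpositive by Lemma \ref{lem:weights}, and the inner product cancels the one in \eqref{eq:step}.

\paragraph{Combination.}
Let $\Phi_t=A_t\cL(x_t)+\frac{\mu_t}2\nrm{v_t-x^*}^2+\frac\theta{2p^2}\nrm{h_t-h^*}^2$. Given the past, $w$ is fixed, $\E e=0$ and $\E\nrm e^2\le\sigma^2$. So \eqref{eq:step} and \eqref{eq:coin} give $\E\Phi_t\le\E\Phi_{t-1}+\theta\sigma^2$, and therefore
\[
\E\Phi_{2S}\le\frac12\nrm{x_0-x^*}^2+\frac{\theta\zs^2}{2p^2}+2S\theta\sigma^2 .
\]
By Lemma \ref{lem:weights}, $\mu_{2S}$ is at least $\cosh^2(S/\sqrt{8\kappa})$ and at least $\lambda^2\theta S^2/4$. Dividing by $\mu_{2S}/2$ proves \eqref{eq:dist}. On a single machine $h^*=0$ and $\cL=F-F^*$, and dividing by $A_{2S}$ proves \eqref{eq:value}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
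The heads cut the $2Kr$ steps of the first phase into at most $4r$ stretches. A stretch of length $\ell$, with the averaging at its end, takes $\lceil\ell/K\rceil$ rounds. So the first phase takes at most $6r$ rounds. The second takes $2r$.

The expected number of heads is $2r$, so by Markov's inequality we condition on an event of probability at least $1/2$. This at most doubles the expectation of a nonnegative variable. Since $\nrm{x^*}^2\le2\Delta/\lambda$, \eqref{eq:dist} and Jensen's inequality give
\[
\E\nrm{\bar v-x^*}^2\le\frac2\lambda\left(\frac{2\Delta}{\cosh^2(Kr/\sqrt{8\kappa})}+\frac{4\zs^2}{\lambda r^2}+\frac{16\sigma^2}{\lambda Kr}\right).
\]
The virtual oracle is unbiased for $\nabla F$ and has variance at most $\sigma^2/(MK)$. So \eqref{eq:value} proves \eqref{eq:upper}.

We turn to the bound on $\varepsilon^*$. If $\sigma^2/(\lambda MKR)\ge\Delta$, output $0$. Otherwise it suffices to attain each branch of the first minimum in \eqref{eq:rate}, up to an added $C\sigma^2/(\lambda MKR)$. We use $\sinh^2s\ge s^2e^s/4$ and $\cosh^2s\ge e^{2s}/4$ for $s\ge0$, and $r/\sqrt8\ge R/50$ for $R\ge8$.

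\emph{First branch.} If $R\le8\sk$, output $0$. Otherwise run the second phase alone from $0$ and apply \eqref{eq:value}.

\emph{Second branch.} For $R\ge8$ this follows from \eqref{eq:upper}. For $R<8$ and $K=1$, output $0$. For $R<8$ and $K\ge2$, let each machine run $\mathsf{Acc}(0,\lfloor K/2\rfloor,1)$ alone on $F_m$, and output the average $\bar v$ of the final vectors $v^m$. The minimizer $x_m^*$ of $F_m$ satisfies $\nrm{x_m^*-x^*}\le\nrm{\nabla F_m(x^*)}/\lambda$. Applying \eqref{eq:dist} to each $F_m$, with $\lfloor K/2\rfloor\ge KR/21$, gives
\[
\E\nrm{\bar v-x^*}^2\le C\Big(\frac\Delta\lambda e^{-KR/(50\sk)}+\frac{\zs^2}{\lambda^2}+\frac{\sigma^2}{\lambda^2K}\Big).
\]
Since $F(\bar v)-F^*\le\frac H2\nrm{\bar v-x^*}^2$ and $R<8$, this attains the second branch.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct one link function, assemble three hard problems from it, and show that no algorithm finds the last hidden direction in any of them. The notation is independent of Appendix \ref{app:upper}.

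\subsection{The link function}

Fix a dimension $D$ and $\delta\in(0,1/4]$. For $u,v\in\R^D$ let $\cor(u,v)=|\ip uv|/\nrm v$, with $\cor(u,0)=0$. Let each of $u,u'\in\R^D$ be a unit vector or zero. For $v=(v_1,v_2)\in\R^{2D}$ define
\begin{gather*}
\mathcal Q_{u,u'}=\big\{q\in\R^{2D}:\ \nrm q\le1,\ |\ip u{q_1}|\le\delta,\ |\ip{u'}{q_2}|\le\delta\big\},\\
\omega_{u,u'}(v)=\max_{q\in\mathcal Q_{u,u'}}\ip qv,\qquad s(v)=\tfrac12\big(\ip u{v_1}-\ip{u'}{v_2}\big).
\end{gather*}
When both vectors are unit vectors, put $\psi_{u,u'}=\max\{2,\omega_{u,u'},s\}-2$. When $u'=0$, drop $s$ and put $\psi_{u,0}=\max\{2,\omega_{u,0}\}-2$. The link function is the Moreau envelope
\[
\Lambda_{u,u'}(v)=\min_w\big\{\psi_{u,u'}(w)+\tfrac12\nrm{w-v}^2\big\}.
\]
Each $\psi$ is nonnegative, convex and $1$-Lipschitz. By standard properties of the envelope, each $\Lambda$ is nonnegative, convex, $1$-Lipschitz and $1$-smooth, satisfies $\psi-\frac12\le\Lambda\le\psi$, and
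\begin{equation}\label{eq:prox}
\nabla\Lambda(v)=g\iff g\in\partial\psi(v-g).
\end{equation}

\begin{lemma}\label{lem:link}
Let $u,u'$ be unit vectors.
\begin{enumerate}
\item[(a)] $\Lambda_{u,u'}(0)=0$ and $\Lambda_{u,u'}\ge s-5/2$.
\item[(b)] Let $v=(\gamma u,\gamma'u')$ with $\gamma,\gamma'\ge0$ and $\delta(\gamma+\gamma')\le1$. If $\gamma=\gamma'$, then $\Lambda_{u,u'}$ and its gradient vanish at $v$. If $\gamma\ge\gamma'+8$, then $\nabla\Lambda_{u,u'}(v)=\frac12(u,-u')$.
\item[(c)] If $\cor(u,v_1)\le1/4$ and $\cor(u',v_2)\le\delta$, then $\nabla\Lambda_{u,u'}(v)=\nabla\Lambda_{u,0}(v)$.
\item[(d)] If $\cor(u,v_1)\le\delta$, then $\nabla\Lambda_{u,0}(v)=\nabla\Lambda_{0,0}(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This follows from $\Lambda\ge0$ and $\psi-\frac12\le\Lambda\le\psi$.

(b) Here $\omega_{u,u'}(v)\le1$. If $\gamma=\gamma'$, then $\psi_{u,u'}(v)=0$, so $\Lambda_{u,u'}$ attains its minimum $0$ at $v$. If $\gamma\ge\gamma'+8$, let $g=\frac12(u,-u')$. Then $s(v-g)\ge7/2$ and $\omega_{u,u'}(v-g)\le2$. So $g=\nabla s$ is a subgradient of $\psi_{u,u'}$ at $v-g$, and \eqref{eq:prox} applies.

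(c) Let $g=\nabla\Lambda_{u,0}(v)$ and $w=v-g$. By \eqref{eq:prox} and the rule for subgradients of a maximum, $g=\beta q$ for some $\beta\in[0,1]$ and $q\in\mathcal Q_{u,0}$, and the affine function $\ell=\beta(\ip q\cdot-2)$ satisfies $\ell(w)=\psi_{u,0}(w)$.

We first show that $\ell\le\psi_{u,u'}$ everywhere. This is clear if $\beta=0$. Otherwise, note that $\Lambda_{u,0}$ is invariant under orthogonal maps of the second block. So $g_2$, and hence $q_2$, is a multiple of $v_2$. Thus $|\ip{u'}{q_2}|\le\delta$, so $q\in\mathcal Q_{u,u'}$ and $\ell\le\psi_{u,u'}$.

Next we show that $\psi_{u,u'}(w)\le\ell(w)$. Testing the maximum in $\omega_{u,u'}$ with the direction of the part of $v$ orthogonal to $(u,0)$ and $(0,u')$ gives $\omega_{u,u'}(v)\ge\frac34\nrm v$. Also $s(v)\le\frac14\nrm v$. Since $\nrm{w-v}\le1$,
\[
s(w)\le\tfrac14\nrm v+1\le\max\big\{2,\ \tfrac34\nrm v-1\big\}\le\max\{2,\omega_{u,u'}(w)\}.
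\]
As $\omega_{u,u'}\le\omega_{u,0}$, we get $\psi_{u,u'}(w)\le\psi_{u,0}(w)=\ell(w)$. Hence $g\in\partial\psi_{u,u'}(w)$, and \eqref{eq:prox} proves (c).

(d) Define $g,w,\beta,q,\ell$ in the same way from $\Lambda_{0,0}$. This function is radial. So if $\beta>0$, then $q$ is a multiple of $v$ and lies in $\mathcal Q_{u,0}$. In either case $\ell\le\psi_{u,0}$. Also $\psi_{u,0}(w)\le\psi_{0,0}(w)=\ell(w)$. Hence $g\in\partial\psi_{u,0}(w)$, and \eqref{eq:prox} applies.
\end{proof}

\subsection{The hard problems}

The construction has an integer stride $J\ge1$ and an amplitude $a>0$. Let $N=2R$ and $n=NJ$. A point $x=(x_0,\dots,x_n)$ has $n+1$ blocks in $\R^D$, and $u_0,\dots,u_n\in\R^D$ are unit vectors. Put
\[
\rho=\frac{14}{\sk},\qquad t_0=\sqrt{\frac\Delta{4\lambda}},\qquad t_j=ae^{-\rho j},\qquad \epsilon_j=\frac{(e^\rho-1)t_j}8\qquad(1\le j\le n),
\]
and let $y_j=\lambda\sum_{i=j}^nt_i$ for $0\le j\le n+1$. We always take $a^2\le t_0^2/\sk$. Then, for $1\le j\le n$,
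\begin{equation}\label{eq:params}
t_{j-1}-t_j\ge8\epsilon_j,\qquad y_j\le\min\Big\{\lambda an,\ \frac{\lambda t_j}{1-e^{-\rho}}\Big\},\qquad\sum_{i=0}^nt_i^2\le t_0^2+\frac{a^2}{2\rho}\le\frac\Delta{2\lambda}.
\end{equation}
The minimizer will be $x^*=(t_0u_0,\dots,t_nu_n)$. The \emph{soft links} $S_1,\dots,S_n$ and the \emph{stiff links} $P_0,\dots,P_{N-1}$ are
\begin{align*}
S_j(x)&=2y_j\epsilon_j\,\Lambda_{u_{j-1},u_j}\Big(\frac{x_{j-1}}{\epsilon_j},\frac{x_j}{\epsilon_j}\Big),\\
P_k(x)&=\frac{Ht_n^2}{784N^2}\,\Lambda_{u_{kJ},u_{(k+1)J}}\Big(\frac{14N\,x_{kJ}}{t_{kJ}},\frac{14N\,x_{(k+1)J}}{t_{(k+1)J}}\Big).
\end{align*}
We choose $\delta\le\min\{1/(28N),\ \epsilon_n/(2t_0)\}$, so that Lemma \ref{lem:link}(b) applies to every link at $x^*$. This choice does not depend on $D$.

Split the machines into two groups, each of size at least $M/3$. One group \emph{owns} the even $k$ and the other owns the odd $k$. Define
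\begin{equation}\label{eq:Fm}
F_m(x)=\frac\lambda2\nrm x^2-y_0\ip{u_0}{x_0}+\sum_{j=1}^nw_{m,j}S_j(x)+\sum_{k\text{ owned by }m}P_k(x).
\end{equation}
The three problems differ as follows.

\begin{description}
\item[Problem I (computation).] $J=K+1$, all $w_{m,j}=1$, gradients are exact, and $a^2=t_0^2/\sk$.

\item[Problem II (heterogeneity).] $J=1$ and gradients are exact. If $m$ owns $j-1$, then $w_{m,j}$ is $M$ divided by the size of $m$'s group. Otherwise $w_{m,j}=0$. We take
\[
a^2=\min\Big\{\frac{t_0^2}{\sk},\ \frac{\zs^2}{32\lambda^2n^3}\Big\}.
\]

\item[Problem III (noise).] $J=2$ and all $w_{m,j}=1$. Let $\Pi_k$ be the projection onto those of the blocks $2k,2k+1,2k+2$ that exist. Let $\pi(x)=\lfloor i/2\rfloor$ for the largest $i$ with $\cor(u_i,x_i)>\delta$, and let $\pi(x)=0$ if there is no such $i$. We take
\[
g_m(x;z)=\nabla F_m(x)+\Pi_{\pi(x)}z,\qquad z\sim\mathcal N(0,\nu^2I),\quad\nu^2=\frac{\sigma^2}{3D},\qquad a^2=\min\Big\{\frac{t_0^2}{\sk},\ \frac{\sigma^2}{2^{14}\lambda^2Kn^2}\Big\}.
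\]
This oracle is unbiased and has variance at most $\sigma^2$.
\end{description}
Problem II is needed only if $\zs>0$, and Problem III only if $\sigma>0$.

\begin{lemma}\label{lem:valid}
Each problem satisfies the assumptions of Section \ref{sec:setup} and has minimizer $x^*$. If $\ip{u_n}{x_n}\le0$, then
\[
F(x)-F^*\ge\min\Big\{\frac\Delta{32},\ \frac{Ht_n^2}{2352N}\Big\}.
\]
\end{lemma}
\begin{proof}
\emph{Smoothness.} The links are convex, so $F_m$ is $\lambda$-strongly convex. By \eqref{eq:params}, the smoothness constant of $S_j$ is at most
\[
\frac{2y_j}{\epsilon_j}\le\frac{16\lambda}{(1-e^{-\rho})(e^\rho-1)}\le\frac{16\lambda}{\rho^2}\le\frac H{12}.
\]
On any machine, the soft links that involve a given block have total weight at most $3$. So together they are $H/4$-smooth. The stiff links of a machine involve disjoint blocks, and each is $H/4$-smooth. As $\lambda\le H/2$, $F_m$ is $H$-smooth.

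\emph{The minimizer.} By Lemma \ref{lem:link}(b), each $P_k$ and its gradient vanish at $x^*$. Also $\nabla S_j(x^*)$ equals $y_ju_{j-1}$ in block $j-1$ and $-y_ju_j$ in block $j$. The weights $w_{m,j}$ average to $1$ over $m$. So block $j$ of $\nabla F(x^*)$ is $(\lambda t_j-y_j+y_{j+1})u_j=0$.

\emph{Heterogeneity.} In Problems I and III the same computation gives $\nabla F_m(x^*)=0$. In Problem II, $\nabla F_m(x^*)=\sum_j(w_{m,j}-1)\nabla S_j(x^*)$, and each block of this vector has norm at most $4\lambda an$. So $\nrm{\nabla F_m(x^*)}^2\le32\lambda^2a^2n^3\le\zs^2$.

\emph{Initial suboptimality.} We have $F(0)=0$. Lemma \ref{lem:link}(a) gives $S_j(x^*)\ge y_j(t_{j-1}-t_j)-5y_j\epsilon_j$. By \eqref{eq:params}, $8y_j\epsilon_j\le\lambda e^\rho t_j^2\le\lambda t_{j-1}^2$. Summation by parts gives $\sum_{j=1}^ny_j(t_{j-1}-t_j)-y_0t_0=-\lambda\nrm{x^*}^2$. Hence
\[
F^*\ge\big(\tfrac12-1-\tfrac58\big)\lambda\nrm{x^*}^2\ge-\Delta .
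\]

\emph{The gap.} Without its stiff links, $F$ is still $\lambda$-strongly convex, with the same minimizer and minimum. Each $P_k$ has weight at least $1/3$ in $F$. Therefore
\begin{equation}\label{eq:gap}
F(x)-F^*\ge\frac\lambda2\nrm{x-x^*}^2+\frac13\sum_{k=0}^{N-1}P_k(x).
\end{equation}
If $\ip{u_0}{x_0}\le t_0/2$, the first term is at least $\lambda t_0^2/8=\Delta/32$. Otherwise apply Lemma \ref{lem:link}(a) to every stiff link. The linear terms telescope, and
\[
\sum_kP_k(x)\ge\frac{Ht_n^2}{784N^2}\left(7N\Big(\frac{\ip{u_0}{x_0}}{t_0}-\frac{\ip{u_n}{x_n}}{t_n}\Big)-\frac{5N}2\right)\ge\frac{Ht_n^2}{784N}.\qedhere
\]
\end{proof}

\subsection{The last direction stays hidden}

Now let $u_0,\dots,u_n$ be independent and uniform on the unit sphere. We use the standard cap bound: for uniform $u$ and any $v$ independent of it,
\begin{equation}\label{eq:cap}
\Pr(\cor(u,v)>\eta)\le2e^{-D\eta^2/2}.
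\end{equation}

\begin{lemma}\label{lem:hide}
For $D$ large enough, in each problem the output of every algorithm satisfies $\Pr(\ip{u_n}{\hat x_n}\le0)\ge1/4$.
\end{lemma}
\begin{proof}
We may assume that each machine makes exactly $K$ queries per round. Let $F_m^j$ and the \emph{level-$j$ oracle} be obtained by replacing $u_{j+1},\dots,u_n$ with $0$ in every link and in $\pi$. They depend only on $u_0,\dots,u_j$.

\paragraph{A simulated run.}
For machine $m$ and round $r$, let $k$ be the element of $\{2r-2,2r-1\}$ that $m$ does not own. Using the same seed and samples as the real run, answer the $l$th query of that machine and round by the level-$j$ oracle, where
\[
j=kJ+l\ \text{ in Problem I},\qquad j=k\ \text{ in Problem II},\qquad j=2k+1\ \text{ in Problem III}.
\]
In every case $kJ\le j<(k+1)J$, so all levels used in round $r$ are less than $2rJ$. It follows that a simulated query answered at level $j$ is independent of $u_{j+1},\dots,u_n$. In Problem I it is also independent of $u_j$.

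The simulated output is independent of $u_n$, so it satisfies $\ip{u_n}{\hat x_n}\le0$ with probability at least $1/2$. It remains to show that the real and simulated runs coincide with probability at least $3/4$.

Call a query $x$ answered at level $j$ \emph{safe} if
\begin{enumerate}
\item[(S1)] $\cor(u_i,x_i)\le\delta$ for all $i>j$, and
\item[(S2)] in Problems I and III, $\cor(u_j,x_j)\le1/4$.
\end{enumerate}
At a safe query the level-$j$ answer equals the true answer. Indeed, links with both ends at most $j$ are unchanged. Links with both ends above $j$ have the same gradient, by Lemma \ref{lem:link}(c) and (d). Since $m$ does not own $k$, the only other link it can hold is $S_{j+1}$. This link is absent in Problem II, and is covered by Lemma \ref{lem:link}(c) otherwise. Finally, (S1) ensures that $\pi(x)$ is unchanged.

By induction over the queries, the two runs coincide if all simulated queries are safe. By \eqref{eq:cap}, the probability that (S1) ever fails, or that (S2) ever fails in Problem I, is at most $2(n+1)MKRe^{-D\delta^2/2}$.

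\paragraph{Condition (S2) in Problem III.}
Fix $m$ and $r$, and so $j=2k+1$. Condition on the seed, the samples of earlier rounds, and $u_0,\dots,u_{j-1}$. This fixes all simulated answers of earlier rounds and leaves $u_j$ uniform.

Let $b(x)=\nabla F_m^j(x)-\nabla F_m^{j-1}(x)$. Only $S_j$ and $S_{j+1}$ contribute to it, and every version of these links is $2\lambda an$-Lipschitz. So $b(x)$ lies in the range of $\Pi_k$ and $\nrm{b(x)}\le8\lambda an$.

The level-$j$ answer at $x$ takes one of two forms. If the level-$j$ value of $\pi(x)$ is $k$, the answer is
\begin{equation}\label{eq:form}
\nabla F_m^{j-1}(x)+b(x)+\Pi_kz .
\end{equation}
Otherwise $\cor(u_{j-1},x_{j-1})$ and $\cor(u_j,x_j)$ are both at most $\delta$. Then $b(x)=0$ by Lemma \ref{lem:link}(c) and (d), and the answer equals the level-$(j-1)$ answer.

For a fixed set $I\subseteq\{1,\dots,K\}$, define the \emph{$I$-run} of this machine and round as follows. Query $l$ is answered by \eqref{eq:form} if $l\in I$, and at level $j-1$ otherwise. For every outcome, the simulated run agrees with one of these $2^K$ runs. So it suffices to bound, for each $I$, the probability of the event $E$ that some query of the $I$-run violates (S2).

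Let $\mathbb P_1$ be the joint law of $u_j$ and the answers of the $I$-run. Let $\mathbb P_0$ be the same law with $b$ deleted from \eqref{eq:form}. Under $\mathbb P_0$ the queries are independent of $u_j$, so $\mathbb P_0(E)\le2Ke^{-D/32}$. Writing $b_l$ and $z_l$ for the shift and the sample at query $l$, the likelihood ratio evaluated under $\mathbb P_0$ is
\[
Z=\prod_{l\in I}\exp\Big(\frac{\ip{b_l}{z_l}}{\nu^2}-\frac{\nrm{b_l}^2}{2\nu^2}\Big).
\]
Given $u_j$ and the earlier answers, the square of the $l$th factor has mean $e^{\nrm{b_l}^2/\nu^2}$. Hence
\[
\E_0Z^2\le\exp\big(64K\lambda^2a^2n^2/\nu^2\big)\le e^{D/64},
\]
by the choice of $a$. By Cauchy--Schwarz, $\mathbb P_1(E)\le\sqrt{2K}\,e^{-D/128}$.

Summing over $I$, $m$ and $r$, condition (S2) fails with probability at most $MR\,2^K\sqrt{2K}\,e^{-D/128}$. Both failure bounds tend to zero as $D\to\infty$, uniformly over algorithms.
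\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $t_n^2=a^2e^{-56JR/\sk}$. By Lemmas \ref{lem:valid} and \ref{lem:hide}, for each problem and every algorithm there is a choice of $u_0,\dots,u_n$ such that
\begin{equation}\label{eq:master}
\E F(\hat x)-F^*\ge c\min\Big\{\Delta,\ \frac{Ha^2}Re^{-56JR/\sk}\Big\}.
\end{equation}
Note that $Ht_0^2/\sk=\sk\,\Delta/4$.

\paragraph{Computation term.}
In Problem I, $J\le2K$. Since $\min\{1,s\}\ge\min\{1,s^2\}$ for $s\ge0$, \eqref{eq:master} gives
\[
\varepsilon^*\ge c\Delta\min\Big\{1,\frac{\sk}Re^{-112KR/\sk}\Big\}\ge c\min\Big\{\Delta,\frac{\kappa\Delta}{R^2}e^{-224KR/\sk}\Big\}.
\]

\paragraph{Heterogeneity and noise terms.}
In Problems II and III, $J\le2$ and $n\le4R$. Since $\sk/R\ge e^{-R/\sk}$, \eqref{eq:master} gives
\[
\varepsilon^*\ge c\min\Big\{\Delta,\frac{H\zs^2}{\lambda^2R^4}\Big\}e^{-113R/\sk}
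\qquad\text{and}\qquad
\varepsilon^*\ge c\min\Big\{\Delta,\frac{H\sigma^2}{\lambda^2KR^3}\Big\}e^{-113R/\sk}.
\]

\paragraph{Statistical term.}
This is the classical two-point bound. For $\sigma>0$, give every machine the loss $\frac\lambda2x^2-zx$ on $\R$, where $z\sim\mathcal N(\pm\lambda\gamma,\sigma^2)$ with one common sign and
\[
\gamma^2=\min\Big\{\frac{2\Delta}\lambda,\ \frac{\sigma^2}{4\lambda^2MKR}\Big\}.
\]
The two laws of the $MKR$ samples have relative entropy at most $1/2$, and so total variation distance at most $1/2$. For one of the signs, $\hat xx^*\le0$ with probability at least $1/4$. Hence $\varepsilon^*\ge\lambda\gamma^2/8$.

The first claim of the theorem follows from these four bounds, because $\min\{A,B_1+B_2+B_3\}\le\sum_i\min\{A,B_i\}$ for nonnegative numbers.

\paragraph{Smooth losses.}
Only Problem III uses an oracle that is not the gradient of a smooth, strongly convex loss. We replace it with two problems in which the loss is $F_m$ plus a random linear function.

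First, in Problem III let $g_m(x;z)=\nabla F_m(x)+z$, with $\nu^2=\sigma^2/((n+1)D)$ and
\[
a^2=\min\Big\{\frac{t_0^2}{\sk},\ \frac{\sigma^2}{2^{13}\lambda^2Kn^3}\Big\}.
\]
Every level-$j$ answer now has the form \eqref{eq:form} with $\Pi_k$ replaced by the identity, and again $\E_0Z^2\le e^{D/64}$. So \eqref{eq:master} holds, and it yields the noise term divided by $R$.

Second, take $J=1$, use no soft links, and let
\[
F_m(x)=\frac\lambda2\nrm x^2-\lambda\ip{x^*}x+\sum_{k\text{ owned by }m}P_k(x).
\]
Every $F_m$ is minimized at $x^*$, we have $F(0)-F^*=\frac\lambda2\nrm{x^*}^2\le\Delta$, and \eqref{eq:gap} holds. So Lemma \ref{lem:valid} applies. To define the loss, multiply blocks $1,\dots,n$ of the linear term by $z/p$, where $z\sim\mathrm{Bernoulli}(p)$ and $p=1/(8MKR)$. The variance is at most $\lambda^2na^2/p$, so we may take
\[
a^2=\min\Big\{\frac{t_0^2}{\sk},\ \frac{p\sigma^2}{\lambda^2n}\Big\}.
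\]
Run the simulation of Problem II with every $z$ set to $0$. All real samples equal $0$ with probability at least $7/8$, so for large $D$ the two runs still coincide with probability at least $3/4$. Thus \eqref{eq:master} holds, and it yields the noise term divided by $M$.

Taking the better of these two problems proves the second claim.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{app:cor}

\begin{proof}
Let $s=R/\sk$. Then
\[
\frac{H\zs^2}{\lambda^2R^4}+\frac{H\sigma^2}{\lambda^2KR^3}=\frac{\zs^2}H\,s^{-4}+\frac{\sk\,\sigma^2}{HK}\,s^{-3}.
\]

(a) Since $1/s\ge e^{-s}$, the right side is at least $\Delta e^{-4s}$ under the hypothesis. Now apply Theorem \ref{thm:lower}. The matching guarantee $C(\Delta e^{-cR/\sk}+\sigma^2/(\lambda MKR))$ for Accelerated Minibatch SGD is in \cite[Theorem 1]{wps}.

(b) Here $1\le s\le2$, and the first claim follows from Theorem \ref{thm:upper}. On a noiseless problem, Accelerated Minibatch SGD repeats one query $K$ times in each round, so it is an algorithm with one query per machine per round. Theorem \ref{thm:lower} with $K=1$ and $\sigma=\zs=0$ then shows that its worst-case error is at least $c\Delta$.

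(c) The lower bound for every $K$, and the upper bound as $K\to\infty$, are both constant multiples of
\[
\min\Big\{\Delta e^{-\alpha s},\ \frac{\zs^2}Hs^{-4}e^{-\alpha s}\Big\}
\]
for a universal $\alpha$. For $\epsilon\le c\Delta$, the first expression reaches a given constant multiple of $\epsilon$ at $s=\Theta(\log(\Delta/\epsilon))$. The second does so at $s=\Theta\big(\log(1+(\zs^2/(H\epsilon))^{1/4})\big)$. Multiplying by $\sk$ and rounding up to a positive integer gives the claim.
\end{proof}

\end{document}
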